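# When Does Batching Hurt? The Price of the Two-Sided Batch Law in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit policy $\pi$ whose decision rule is refreshed only once every $b$ rounds. From assumptions on the policy, Provodin et al. derived the two-sided law $R_n(\pi)<R_n(\pi^b)\le bR_{n/b}(\pi)$ for its regret. We determine when a policy can obey this law on all instances, and at what cost. Under subGaussian noise none can, because in that model no bandit policy dominates any other. If rewards also lie in a known range $[-B,B]$, the law is attainable. The minimax regret among policies obeying it is then $\min\{n,\,d\sqrt n+dB\}$ up to logarithms, although the range is irrelevant without the law. For the policy attaining this rate, batching costs between $g(b-1)$ and $90(b-1)$, where $g>0$ does not depend on $b$ or the horizon. Finally, with i.i.d. contexts the law is incompatible with minimax optimality: up to logarithms, it forces regret at least $d^{3/4}\sqrt n$ where $\sqrt{dn}$ is otherwise achievable.

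## I. Introduction

Bandit policies are usually designed for immediate feedback and then deployed in batches. A recommender system is retrained overnight, and a clinical trial enrolls patients in cohorts. The policy itself is left unchanged, and its current decision rule is reused until new rewards arrive. A practitioner therefore wants to know how a policy $\pi$ compares with its own *batch specification* $\pi^b$ on the instance at hand. Worst-case bounds cannot settle this, since two upper bounds do not reveal which regret is larger.

Provodin, Gajane, Pechenizkiy and Kaptein [1] posed this question and proposed the answer

$$R_N(\pi)<R_N(\pi^b)\le b\,R_{N/b}(\pi),\tag{1}$$

where $R_N$ is the regret over $N$ rounds. The left inequality says that batching always hurts. The right one says that $b$ agents who pool their data do no worse than $b$ agents who learn separately.

They derive (1) for two arms, and a weaker version for more arms, from assumptions on how the policy improves with data. They do not exhibit a policy that meets all of these assumptions. This leaves open whether any policy satisfies (1) on all instances, and whether such a policy can be a good one.

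We answer both questions. The table gives the rates in dimension $d$ at horizon $n$, without logarithmic factors.

| Setting | Minimax regret | Minimax regret subject to (1) |
|---|---|---|
| Fixed actions, subGaussian noise | $d\sqrt n$ | no policy exists |
| The same, with rewards in $[-B,B]$ | $d\sqrt n$ | $\min\{n,\ d\sqrt n+dB\}$ |
| Fixed actions, Gaussian noise | $d\sqrt n$ | $d\sqrt n$ |
| I.i.d. contexts, $d/2$ arms, Gaussian noise | $\sqrt{dn}$ | at least $d^{3/4}\sqrt n$ |

Our contributions are the following:

1. We prove that every bandit policy is admissible under subGaussian noise. Consequently (1) fails on some instance for every policy, horizon and batch size (Section III-A).
2. For bounded or Gaussian rewards, we construct one policy that satisfies (1) for all batch sizes, pays only $O(b)$ for batching, and has the best possible regret up to logarithms (Sections III-B and III-C).
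3. In contextual problems, we show that every near-optimal policy has an instance on which batching *reduces* its regret by a factor of about $\sqrt d$ (Section III-D).

### A. Related work

Work on batched bandits mostly bounds worst-case regret in terms of the number of batches [2], [3]. For fixed batch sizes or delays, particular linear bandit algorithms have an additive penalty in their worst-case bounds [4]–[6]. Joulani et al. [7] compare regrets instance by instance. They wrap a finite-armed policy in reward queues and obtain an additive upper bound. None of these results orders a policy and its unmodified batch specification.

Taking $b=N$ in (1) requires a policy to be no worse than its first decision rule. Related properties appear in the theory of expedient learning rules [8], [9], where the argument that exact improvement forces unbiasedness at ties is classical. They also appear in monotone classification [10], whose propose-and-test structure we share. Uniform last-iterate guarantees [11] bound instantaneous regret by a decreasing function, which does not suffice for (1).

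Our impossibility proof adapts the perturbation of Bahadur and Savage [12] and the completeness phenomenon of Hoeffding [13] to adaptive sampling. Montiel Olea et al. [14] use completeness to show that all rules are admissible in certain partially identified treatment problems.

Our policy builds on phased elimination [15, Ch. 22], with confidence levels scheduled as in [16]. Its first update is a step of Cross's rule [8], its quotas resemble the queues of [7], and its test is a form of betting [17]. The contextual lower bound combines a regret trade-off in the spirit of [18] with the $\sqrt d$ detection threshold that also governs optimal value estimation [19].

## II. Problem formulation

### A. Decision procedure and reward structures

Let $\mathcal A\subset\mathbb R^d$ be compact with at least two elements, and let $n\ge2$. An *instance* is a family $\nu=(P_a)_{a\in\mathcal A}$ of reward distributions with means $\mu_a=\langle\theta_*,a\rangle\in[-1,1]$. In round $t$ the agent plays $A_t$ and receives $X_t\sim P_{A_t}$. With $\mu^*=\max_a\mu_a$, the regret is

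$$R_N(\pi)=\mathbb E\sum_{t=1}^N(\mu^*-\mu_{A_t}).$$

An instance is *flat* if all means are equal, in which case every regret is zero. We use two classes of instances.

- For $B\in[2,\infty]$, the class $\mathcal E_B$ requires $X\sim P_a$ to satisfy $|X|\le B$ and $\mathbb Ee^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$ for all $\lambda$. Thus $\mathcal E_\infty$ is the subGaussian model of [1].
- The class $\mathcal E_G$ requires $P_a=\mathcal N(\mu_a,1)$.

Throughout, $c$ and $C$ are positive absolute constants, $x\wedge y=\min\{x,y\}$, and $\mathbf 1_x$ is the point mass at $x$.

### B. Sequential batch learning

Let $H_t=(A_1,X_1,\dots,A_t,X_t)$. A policy is a sequence of decision rules $\pi_t(\cdot\mid H_{t-1})$. Its batch specification $\pi^b$ draws

$$A_t\sim\pi_{h+1}(\cdot\mid H_h),\qquad h=b\lfloor(t-1)/b\rfloor .$$

The policy is not told $b$, and the history does not record which rule produced an action. Note that $\pi^1=\pi$.

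**Definition II.1.** A policy *obeys the batch law* on a class if (1) holds for every non-flat instance in the class, every $N\le n$, and every divisor $b\ge2$ of $N$.

Since $\pi^N$ uses the first rule for all $N$ rounds, such a policy satisfies, on every instance in the class,

$$R_N(\pi)\le R_N(\pi^N)=NR_1(\pi)\qquad(N\le n).\tag{2}$$

### C. Preliminaries

We need two lemmas, both proved in Section IV. The first describes what it takes for one policy to dominate another. Fix policies $\pi,\pi'$ and a horizon $N$. For any family $\nu$ of reward distributions, put

$$F(\nu)=\mathbb E_{\nu,\pi}\sum_{t\le N}A_t-\mathbb E_{\nu,\pi'}\sum_{t\le N}A_t .$$

On an instance, $R_N(\pi')-R_N(\pi)=\langle\theta_*,F(\nu)\rangle$. Coupling the rewards round by round shows that $F$ is Lipschitz for the distance $\sup_a\mathrm{TV}(P_a,P'_a)$.

**Lemma II.2 (Rigidity).** *Let $B<\infty$ and suppose $R_N(\pi)\le R_N(\pi')$ on $\mathcal E_B$. Then $F(\nu)=0$ for every family of mean-zero distributions on $[-B,B]$, whether or not they are 1-subGaussian.*

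The second lemma restates a standard property of G-optimal designs. Write $\bar a=(1,a)$, and let $D\in[2,d+1]$ be the dimension of the span of these vectors. For a finitely supported signed measure $p$, let $V(p)=\sum_ap(a)\mu_a$.

**Lemma II.3 (Designs).** *For every finite nonempty $S\subseteq\mathcal A$ there is a distribution $q$ on $S$, with all atoms of mass at least $1/(2D^2)$, such that the following holds. Each distribution $y$ on $S$ has a signed measure $\sigma[y]$ on the support of $q$, linear in $\sum_ay(a)\bar a$, with*

$$\sum_a\sigma[y](a)\,\bar a=\sum_ay(a)\,\bar a,\qquad|\sigma[y]|\le2Dq,\qquad\sum_a\frac{\sigma[y](a)^2}{q(a)}\le2D.$$

We call $(q,\sigma)$ the design of $S$. The first identity says that $\sigma[y]$ has total mass one and that $V(\sigma[y])=V(y)$ on every instance.

## III. Batch learning for stochastic linear bandits

### A. Stochastic linear bandits with subGaussian noise

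We begin with a statement about all policies. It applies already to two arms.

**Theorem III.1.** *If $R_N(\pi)\le R_N(\pi')$ on every instance in $\mathcal E_\infty$, then $R_N(\pi)=R_N(\pi')$ on every instance in $\mathcal E_\infty$. In particular, for every policy $\pi$, every $N$ and every divisor $b\ge2$ of $N$:*

1. *The left inequality in (1) fails on some non-flat instance. Either batching never changes the regret, or it strictly lowers the regret somewhere.*
2. *If the right inequality in (1) holds on all instances, it is an equality on all instances.*

*Proof.* Take $\nu\in\mathcal E_\infty$ and a finite $B\ge2$. For $X\sim P_a$ we have $\mathbb E|X|\le2$. Hence the variable $X\,\mathbb I\{|X|\le B\}$ has a mean $x_a\in[-2,2]$ and differs from $X$ with probability at most $2/B$.

Replace this variable by $-B\,\mathrm{sign}(x_a)$ with probability $|x_a|/(B+|x_a|)$. The resulting distributions have mean zero, are supported on $[-B,B]$, and lie within total variation $4/B$ of the $P_a$. By Lemma II.2, $F$ vanishes on this family. Letting $B\to\infty$ gives $F(\nu)=0$.

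For item 1, take $\pi'=\pi^b$. For item 2, compare $\pi^b$ with the policy that restarts $\pi$ every $N/b$ rounds, whose regret is $bR_{N/b}(\pi)$. ∎

The theorems of [1] are conditional, so there is no contradiction. Rather, their assumptions cannot hold on all non-flat instances for any policy. For example, their requirement that $R_N/N$ be strictly decreasing includes $R_2<2R_1$, which item 1 rules out with $N=b=2$.

The proof uses arbitrarily large rewards. When the range is finite, the same mechanism gives a quantitative price.

**Theorem III.2.** *Let $\mathcal A=\{e_1,\dots,e_d\}$ with $d\ge2$, and let $B<\infty$. If $\pi$ satisfies (2) on $\mathcal E_B$, then $R_n(\pi)\ge\min\{n,dB\}/32$ on some noiseless instance.*

*Proof.* Let $N=\min\{n,\lfloor dB/4\rfloor\}\ge\min\{n,dB\}/8$, and choose $j$ with $\pi_1(e_j)\le1/d$. In the instance $\nu$, arm $j$ pays 1 and all other arms pay 0. The family $\nu_0$ is the same, except that arm $j$ pays 1 with probability $\varrho=B/(B+1)$ and $-B$ otherwise.

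Let $Q$ be the number of pulls of arm $j$ in $N$ rounds. All means in $\nu_0$ are zero, so Lemma II.2 with $\pi'=\pi^N$ gives $\mathbb E_{\nu_0}Q\le N/d$.

The two runs can be coupled to agree until the first reward $-B$. Therefore $\mathbb P_{\nu_0}(Q\ge i)\ge\varrho^{i-1}\mathbb P_\nu(Q\ge i)$. Both factors on the right are nonincreasing in $i$, so Chebyshev's sum inequality yields

$$\frac Nd\ge\frac{\mathbb E_\nu Q}{N}\sum_{i=1}^N\varrho^{i-1}\ge\frac{B+1}{B+N}\,\mathbb E_\nu Q .$$

The last step uses $\varrho^{-N}\ge1+N/B$. Thus $\mathbb E_\nu Q\le N\big(\frac1d+\frac N{dB}\big)\le\frac34N$, and $R_n(\pi)\ge N/4$ on $\nu$. ∎

### B. Stochastic linear bandits with finitely many arms

Now let $|\mathcal A|=K<\infty$, and consider $\mathcal E_B$ with $B<\infty$, or $\mathcal E_G$. In the Gaussian case, set $B=2$ in all formulas. A policy obeying (1) must overcome three difficulties.

First, a statistical test sometimes accepts a worse rule, and near a tie nothing obviously compensates for this. We use a test whose expected acceptance level at a tie is exactly $\alpha$. Rejection triggers a small step *away* from the proposal, sized to cancel false acceptances.

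Second, a stale rule collects different data, which may be more informative. We let each update use a prescribed number of rewards from each arm. The sequence of rules is then the same for every $b$, and only the update times change.

Third, a stale rule may fill these quotas sooner. We give each phase a minimum length, which the online run exceeds by less than one round in expectation. We then spread each update over two consecutive rounds, which cannot both be batch boundaries.

**Parameters.** Let $\ell=\min\{\log(2K),D\log5\}$, so that $\ell\ge\max\{1,\log D\}$. Let $k_*$ be the least positive integer with $4^{k_*}\ge n/(D\ell)$. For $1\le k\le k_*$, define

$$\epsilon_k=2^{-k},\qquad\delta_k=\frac{4^{k-k_*}}{16},\qquad\alpha_k=\frac{\delta_k}{2D},\qquad\omega_k=\frac{\epsilon_k}{4kD^2},$$

$$m_k=\left\lceil C_0\left(\frac{D(\ell+\log(1/\delta_k))}{\epsilon_k^2}+\frac{DB\log(1/\alpha_k)}{\epsilon_k}+\frac{\log(1/\omega_k)}{\omega_k}\right)\right\rceil,$$

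where $C_0$ is a sufficiently large absolute constant.

The algorithm maintains nested sets $S_j$ with designs $(q_j,\sigma_j)$. Its rule after phase $k$ is a mixture $p_k=\sum_{j\le k}\beta_jw_j$, where each $w_j$ is a perturbation of $q_j$.

---

**Algorithm 1: Elimination with unbiased acceptance**

**Phase 0.** Set $S_0=\mathcal A$ and play $A_1\sim p_{-1}:=q_0$. Let $\varphi(x)=x/B$ for bounded rewards and $\varphi(x)=\mathrm{sign}(x)$ for Gaussian rewards. Set $s_0=1$, $\beta_0=1$, and

$$p_0=w_0=q_0+\frac{\varphi(X_1)}{8D^2}(\mathbf 1_{A_1}-q_0).$$

**Phase $k=1,\dots,k_*$.**

1. *Select.* Let $J=\{j<k:\beta_j\ge\epsilon_k/k\}$ and $\beta_J=\sum_{j\in J}\beta_j$. Put $w=\sum_{j\in J}\beta_jw_j/\beta_J$ and $\sigma=\sum_{j\in J}\beta_j\sigma_j/\beta_J$.

2. *Collect.* Let $\kappa_a=\lceil2m_kw(a)\rceil$. The phase ends at the first round $s_k\ge s_{k-1}+32m_k+1$ by which every atom $a$ of $w$ has been played at least $2\kappa_a$ times after round $s_{k-1}$. Keep the first $2\kappa_a$ of these rewards and split them into halves.

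3. *Eliminate.* Let $\bar X_a$ be the average of the first half. For $a\in S_{k-1}$, put $\hat\mu_a=\sum_{a'}\sigma[\mathbf 1_a](a')\bar X_{a'}$. Set $S_k=\{a\in S_{k-1}:\hat\mu_a\ge\max\hat\mu-2\epsilon_k\}$.

4. *Test.* Apply TEST, defined below, to $\zeta=\sigma[q_k]-w$ and the second halves. It returns $u\in[0,1]$.

5. *Update.* Set $w_k=q_k$ and $\beta_k=u\beta_J$. For $j\in J$, set
$$w_j\leftarrow\frac{w_j-\alpha_k\sigma_j[q_k]}{1-\alpha_k},\qquad\beta_j\leftarrow(1-u)\beta_j .$$

**Decision rule.** Given a history of length $h\ge1$, read the phases off that history. If $h=s_k$ for some $k\ge1$, use $(p_{k-1}+p_k)/2$. Otherwise use $p_k$ for the last completed phase $k$.

---

These rules are probability distributions. Indeed, $w_j$ starts at or above $\frac34q_j$ and keeps total mass one. Phase $k$ lowers it by at most $2D\alpha_kq_j=\delta_kq_j$, and $\sum_k\delta_k\le1/12$. Hence $w_j\ge q_j/2$ at all times.

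Also $\beta_J\ge1-\epsilon_k$, so $p_{k-1}\ge w/2$. Every atom of $w$ has mass at least $\omega_k$. For each distribution $y$ on $S_{k-1}$, Lemma II.3 and the joint convexity of $(x,z)\mapsto x^2/z$ give

$$V(\sigma[y])=V(y),\qquad|\sigma[y]|\le4Dw,\qquad\sum_a\frac{\sigma[y](a)^2}{w(a)}\le4D.\tag{3}$$

Write $\gamma=V(\zeta)=V(q_k)-V(w)$. Theorem III.4 below shows that, with the expectation taken over the second halves only,

$$\gamma\,\mathbb E[u-\alpha_k]\ge0,\qquad\gamma\,\mathbb E[1-u]\le3\epsilon_k.\tag{4}$$

**Theorem III.3.** *Let $\pi$ be the policy of Algorithm 1. For every non-flat instance in its class there is $g_0>0$ such that, for every $N$ and every divisor $b\ge2$ of $N$,*

$$R_N(\pi)+g_0(b-1)\le R_N(\pi^b)\le\min\big\{bR_{N/b}(\pi),\ R_N(\pi)+90(b-1)\big\}.\tag{5}$$

*Moreover,*

$$R_n(\pi)\le C\Big(\sqrt{dn\min\{d,\log K\}}+dB\log^2n+d^2\log^3n\Big).\tag{6}$$

*Proof.* **Step 1 (A common sequence of rules).** Draw independent rewards $Y_{k,a,i}\sim P_a$ in advance, and let the $i$-th pull of $a$ in phase $k$ return $Y_{k,a,i}$. Treat the rounds after $s_{k_*}$ as one further phase. This construction has the correct law, because $H_{t-1}$ determines the phase of round $t$. Generate the actions from independent uniform variables.

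Let $\mathcal G_k$ be generated by $A_1$ and the reward arrays of phases $0,\dots,k$. Then $p_k$ is $\mathcal G_k$-measurable and is the same random variable for every $b$. Define

$$\Gamma_k=V(p_k)-V(p_{k-1}),\qquad g_0=\mathbb E\Gamma_0,\qquad g_k=\mathbb E[\Gamma_k\mid\mathcal G_{k-1}]\quad(k\ge1).$$

The time $s_k$ does depend on $b$. However, the quotas of phase $k$ and all rules used through round $s_k$ are built from earlier phases. Thus $s_k$ is a function of $\mathcal G_{k-1}$ and the uniform variables of rounds $2,3,\dots$. In particular, $s_k$ and $\Gamma_k$ are conditionally independent given $\mathcal G_{k-1}$.

**Step 2 (Between phases).** We have $g_0=\mathrm{Cov}(\mu_{A_1},\varphi(X_1))/(8D^2)$. The conditional mean of $\varphi(X_1)$ is a strictly increasing function of $\mu_{A_1}$. Moreover, $\mu$ is not constant on the support of $q_0$, since otherwise $\mu_a=V(\sigma_0[\mathbf 1_a])$ would be constant on $\mathcal A$. Hence $g_0>0$.

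In phase $k\ge1$, the update replaces the selected part $w$ of the mixture by a distribution of value

$$uV(q_k)+(1-u)\frac{V(w)-\alpha_kV(q_k)}{1-\alpha_k}=V(w)+\frac{(u-\alpha_k)\gamma}{1-\alpha_k}=V(q_k)-\frac{(1-u)\gamma}{1-\alpha_k}.\tag{7}$$

The middle expression and (4) show that $g_k\ge0$.

We next bound $r_k=\mathbb E[\mu^*-V(p_k)]$. Let $\mathrm{err}_k=\max_{a\in S_{k-1}}|\hat\mu_a-\mu_a|$. Given $\mathcal G_{k-1}$, we can write $\hat\mu_a-\mu_a=\langle v_a,\xi\rangle$, where $\xi$ has independent 1-subGaussian coordinates and $v_a(a')=\sigma[\mathbf 1_a](a')/\sqrt{\kappa_{a'}}$.

By (3), $\|v_a\|^2\le2D/m_k$. The vectors $v_a$ lie in a subspace of dimension at most $D$. Take a union bound either over the arms or over a $1/2$-net, of size at most $5^D$, of the unit sphere of that subspace. For $x\ge1$ this gives

$$\mathbb P(\mathrm{err}_k>x\epsilon_k)\le\exp\Big(\ell-\frac{m_kx^2\epsilon_k^2}{16D}\Big)\le\delta_k^{x^2}.$$

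Consequently $\mathbb E[\mathrm{err}_k\,\mathbb I\{\mathrm{err}_k>\epsilon_k\}]\le2\epsilon_k\delta_k$.

Phase $k$ lowers the best surviving mean by at most $2\,\mathrm{err}_k\,\mathbb I\{\mathrm{err}_k>\epsilon_k\}$. Every arm of $S_k$ is within $2\epsilon_k+2\,\mathrm{err}_k$ of the best arm of $S_{k-1}$. Since $\sum_j\epsilon_j\delta_j\le\epsilon_{k_*}/8$,

$$\mathbb E[\mu^*-V(q_k)]\le4\epsilon_k+4\sum_{j\le k}\epsilon_j\delta_j\le5\epsilon_k .$$

The components outside $J$ contribute at most $2\epsilon_k$ to $r_k$. By (4), the last term of (7) contributes at most $4\epsilon_k$. Using also $r_0\le2$, we obtain

$$r_k\le11\epsilon_k,\qquad\mathbb Eg_k=r_{k-1}-r_k\le22\epsilon_k.\tag{8}$$

**Step 3 (Within a phase).** Condition on $A_1$ and all the reward arrays. Let $W_k$ be the number of independent draws from $p_{k-1}$ needed to fill the quotas of phase $k$. We have $2\kappa_a\le6m_kw(a)$ and $p_{k-1}\ge w/2$. A Chernoff bound and a union bound over the atoms give

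$$\mathbb P(W_k>x)\le\omega_k^{-1}e^{-x\omega_k/16}\qquad\text{for integers }x\ge32m_k .$$

Summing over $x$, we get $\mathbb E(W_k-32m_k)^+\le32\omega_k^{-2}e^{-2m_k\omega_k}\le\epsilon_k/4$.

Under $\pi^b$, the first batch boundary strictly after $s_{k-1}$ comes at most $b$ rounds later. From that boundary through round $s_k$, actions are drawn from $p_{k-1}$. Hence

$$s_k-s_{k-1}\le32m_k+b+(W_k-32m_k)^+.$$

Put $T_k=1+\sum_{j\le k}(32m_j+1)$. For every $b\ge1$,

$$s_k\ge T_k,\qquad\mathbb E[s_k\mid\mathcal G_{k-1}]\le T_k+k(b-1)+\tfrac14.\tag{9}$$

**Step 4 (Regret throughout the horizon).** The rule computed from a history of length $h$ has gap

$$\mu^*-V(p_{k_*})+\Gamma_0\,\mathbb I\{h<1\}+\sum_{k\ge1}\frac{\Gamma_k}2\big(\mathbb I\{h<s_k\}+\mathbb I\{h<s_k+1\}\big).$$

Let $\lceil s\rceil_b=b\lceil s/b\rceil$. Under $\pi^b$, exactly $\lceil s\rceil_b\wedge N$ of the first $N$ rounds use a history shorter than $s$. For any divisor $b\ge1$ of $N$, the conditional independence from Step 1 gives the identity

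$$R_N(\pi^b)=Nr_{k_*}+bg_0+\sum_{k\ge1}\mathbb E\big[g_k\,\tau_k(b,N)\big],\tag{10}$$

where

$$\tau_k(b,N)=\tfrac12\,\mathbb E\big[(\lceil s_k\rceil_b\wedge N)+(\lceil s_k+1\rceil_b\wedge N)\,\big|\,\mathcal G_{k-1}\big].$$

The weights $g_k$ are nonnegative and do not depend on $b$ or $N$. It therefore suffices to compare the $\tau_k$. By (9),

$$T_k\wedge N\le\tau_k(b,N)\le\big(T_k+(k+1)(b-1)+\tfrac34\big)\wedge N.\tag{11}$$

Let $b\ge2$. We claim that $\tau_k(b,N)\ge(T_k+1)\wedge N$. This is immediate if $b$ does not divide $T_k$, or if $N\le T_k$. In the remaining case $N\ge T_k+b$, and so $\tau_k(b,N)\ge T_k+b/2$. By (11), the claim implies $\tau_k(b,N)\ge\tau_k(1,N)$. Substituting into (10) proves the left inequality of (5).

Since $T_k\ge k+2$, (11) also gives

$$\tau_k(b,N)\le(bT_k)\wedge N\le b\,\tau_k(1,N/b).$$

Thus $R_N(\pi^b)\le bR_{N/b}(\pi)$.

Next, (11) gives $\tau_k(b,N)-\tau_k(1,N)\le(k+2)(b-1)$. By (8) and $g_0\le2$,

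$$R_N(\pi^b)-R_N(\pi)\le(b-1)\Big(2+22\sum_{k\ge1}(k+2)2^{-k}\Big)=90(b-1).$$

It remains to prove (6), which is trivial when $n\le D\ell$. Otherwise $\sqrt{n/(D\ell)}\le2^{k_*}\le2\sqrt{n/(D\ell)}$. From (8), (10) and (11),

$$R_n(\pi)\le C\Big(n\epsilon_{k_*}+\sum_k\epsilon_km_k\Big).$$

The first term of $m_k$ contributes at most $CD\ell\sum_k2^k(k_*-k+1)\le C\sqrt{D\ell n}$. The other two contribute at most $CDB\log^2n$ and $CD^2\log^3n$. ∎

**TEST procedure.** We drop the index $k$. By (3), and because $\sigma[q_k]$ has mass one, $|\zeta|\le5Dw$ and $\sum_a\zeta(a)^2/w(a)\le4D$.

---

**Algorithm 2: TEST**

*Bounded rewards.* Set $\lambda=\min\{\epsilon/(32D),\,1/(10DB)\}$ and $U_0=\alpha$. In step $i$, draw $I_i\sim w$, take the next unused reward $Y_i$ of arm $I_i$, and set

$$Z_i=\frac{\zeta(I_i)}{w(I_i)}Y_i,\qquad U_i=U_{i-1}+\lambda U_{i-1}(1-U_{i-1})Z_i .$$

Stop after $m$ steps, or as soon as all $\kappa_a$ rewards of some atom $a$ have been used. Return the expectation of the final $U_i$ over the draws $I_1,I_2,\dots$, with the rewards held fixed.

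*Gaussian rewards.* Let $\bar Y_a$ be the average reward of arm $a$. Put $\hat\gamma=\sum_a\zeta(a)\bar Y_a$ and $s^2=\sum_a\zeta(a)^2/\kappa_a$. Return $\mathbb I\{\hat\gamma\ge sz_\alpha\}$, where $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$. If $s=0$, return $\alpha$.

---

The averaging makes $u$ a function of the history alone, as Section II-B requires.

**Theorem III.4.** *TEST returns $u\in[0,1]$ satisfying (4).*

*Proof.* The second inequality in (4) is trivial when $\gamma\le\epsilon$, so we prove it only for $\gamma>\epsilon$.

For bounded rewards, extend the data with fresh rewards so that all $m$ steps are defined. The $Z_i$ are i.i.d., with $\mathbb EZ_i=\gamma$, $\mathbb EZ_i^2\le8D$ and $|\lambda Z_i|\le1/2$. Hence $U_i\in(0,1)$. The number $\tau$ of steps actually performed is a stopping time, so

$$\mathbb Eu-\alpha=\lambda\gamma\,\mathbb E\sum_{i<\tau}U_i(1-U_i).$$

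This proves the first inequality.

With $z=\lambda Z_i$, step $i$ multiplies the odds $(1-U)/U$ by

$$1-\frac z{1+(1-U_{i-1})z}\le1-z+2z^2 .$$

For $\gamma>\epsilon$, the right side has mean at most $1-\lambda\gamma/2$. The choice of $m$ ensures $m\lambda\epsilon/2\ge\log(e/\alpha)$. Therefore

$$\mathbb E[1-U_m]\le\alpha^{-1}(\alpha/e)^{\gamma/\epsilon}\le e^{-\gamma/\epsilon}.$$

A Chernoff bound gives $\mathbb P(\tau<m)\le\omega^{-1}e^{-m\omega/3}\le\epsilon$. Since $\gamma\le2$, we conclude that $\gamma\,\mathbb E[1-u]\le\gamma e^{-\gamma/\epsilon}+2\epsilon\le3\epsilon$.

For Gaussian rewards, $\hat\gamma\sim\mathcal N(\gamma,s^2)$, so $\mathbb Eu-\alpha$ has the sign of $\gamma$. Also $s^2\le2D/m$ and $z_\alpha\le\sqrt{2\log(1/\alpha)}$, so both $s$ and $sz_\alpha$ are at most $\epsilon/2$. For $\gamma>\epsilon$ this gives $\gamma\,\mathbb E[1-u]\le\gamma e^{-\gamma^2/(2\epsilon^2)}\le\epsilon$. ∎

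### C. Stochastic linear bandits with infinitely many arms

We can now state the price of the batch law. Let $\mathcal R(n,d,B)$ be the minimax regret on $\mathcal E_B$ among policies obeying the law, maximized over compact action sets in $\mathbb R^d$.

**Theorem III.5.** *For every compact action set there is a policy satisfying the conclusions of Theorem III.3, with $\min\{d,\log K\}$ replaced by $d$. For $d\ge2$, $n\ge d^2$ and $2\le B<\infty$,*

$$c\min\{n,\,d\sqrt n+dB\}\le\mathcal R(n,d,B)\le C\min\{n,\,d\sqrt n+dB\}\log^3n .$$

*Proof.* On the span of $\mathcal A$, define the norm

$$\|x\|=\sup\{\langle\theta,x\rangle:|\langle\theta,a\rangle|\le1\text{ for all }a\in\mathcal A\}.$$

Choose a finite $1/n$-net $\mathcal A'\subseteq\mathcal A$ in this norm that contains an affine basis of $\mathcal A$, and run Algorithm 1 on $\mathcal A'$. A non-flat instance remains non-flat on $\mathcal A'$. Measuring regret against $\mathcal A$ adds the same constant, at most $1/n$, to every round. This preserves (5) and adds at most 1 to (6). The upper bound follows because $d^2\le d\sqrt n$ and $R_n\le2n$.

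Theorem III.2 gives the lower bound $\min\{n,dB\}/32$. The term $d\sqrt n$ is the usual hypercube bound [15, Ch. 24], which we recall for bounded rewards. Take $\mathcal A=\{\pm1\}^d$, $\theta_*$ uniform on $\{\pm1/(8\sqrt n)\}^d$, and rewards in $\{\pm1\}$. All means lie in $[-1/8,1/8]$. Flipping one coordinate of $\theta_*$ changes the law of $H_n$ by at most $1/8$ in relative entropy, hence by at most $1/4$ in total variation. Each coordinate of each action is therefore wrong with probability at least $3/8$. Every policy has average regret at least $3d\sqrt n/32$. ∎

### D. Contextual linear bandits

Now the decision sets $\mathcal A_t$ are i.i.d. from an unknown distribution, and each consists of $K$ unit vectors. The noise is standard Gaussian and $\|\theta_*\|_2\le1$. Histories include past decision sets, and a decision rule also sees the current set. Regret is measured against the best available action. In this model, regret $\sqrt{dn}$ is achievable up to factors logarithmic in $n$ and $K$ [20].

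Gaussian noise posed no obstacle with fixed actions. The new difficulty is that a single context does not reveal which arms need exploring. An optimal policy must later explore some arms more often than its first rule does, and this hurts when those arms turn out to be bad.

**Theorem III.6.** *Let $K\le d/2$, $n\ge d^3$ and $1\le\rho\le K/2000$. If $R_n(\pi)\le\rho R_n(\pi^n)$ on every contextual instance, then on some such instance*

$$R_n(\pi)\ge c\sqrt{\frac{Kn}{\rho}}\Big(\frac d{\log K}\Big)^{1/4}.$$

Take $K=\lfloor d/2\rfloor$ with $d$ large. For $\rho=1$, the theorem shows that the batch law forces regret at least $cd^{3/4}\sqrt n/(\log d)^{1/4}$. Large batches are not essential here. If $n$ is a power of a single $b\ge2$, then applying (1) at $N=b,b^2,\dots,n$ already gives $R_n(\pi)\le nR_1(\pi)$.

Conversely, suppose a policy has worst-case regret at most $\Lambda\sqrt{dn}$ with $\Lambda\ge1$. Then on some instance, batching with $b=n$ divides its regret by at least $c\sqrt{d/\log d}/\Lambda^2$, provided this factor exceeds one.

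*Proof.* **Step 1 (A hidden arm).** Let $d'=d-K\ge d/2$. Let $v_t$ be uniform on $\{\pm1/\sqrt{d'}\}^{d'}$, and let $z\in\mathbb R^{d'}$. Place both in the last $d'$ coordinates. Set

$$m=\Big\lceil\frac{10\rho n}K\Big\rceil\le\frac n{100},\qquad\Delta^2=\frac1{20m}\sqrt{\frac{d'}{\log K}} .$$

For an orthogonal matrix $O$, define

$$\mathcal A_t=O\Big\{e_1,\dots,e_{K-1},\frac{e_K+v_t}{\sqrt2}\Big\},\qquad\theta_*=\sqrt2\,O\Big(z-\frac\Delta8e_K\Big),$$

with the arms presented in random order. Call the arm involving $v_t$ *special*. Its mean is $\langle z,v_t\rangle-\Delta/8$, and all other means are zero.

The $K$ arms are orthonormal, so they are exchangeable when $O$ is Haar distributed. We can therefore fix $O$ such that the first rule chooses the special arm with probability at most $1/K$.

Let $Q$ count the special pulls, and let $\mathbb P_0$ correspond to $z=0$. On this instance $R_n(\pi)=\frac\Delta8\mathbb E_0Q$ and $R_n(\pi^n)\le\frac\Delta8\cdot\frac nK$. The hypothesis and Markov's inequality give $\mathbb P_0(Q\ge m)\le1/10$.

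**Step 2 (Too few pulls to detect a signal).** Let $\mathbb P_1$ be the mixture over $z\sim\mathcal N(0,\Delta^2I)$. Let $I_t$ indicate that round $t$ is one of the first $m$ special pulls. Put $Y_t=X_t+\Delta/8$ and

$$M_t=\sum_{s\le t}I_sv_sY_s,\qquad\hat z_t=\Big(\Delta^{-2}I+\sum_{s\le t}I_sv_sv_s^\top\Big)^{-1}M_t .$$

Given the past, $v_t$ and $I_t=1$, the variable $Y_t$ is standard normal under $\mathbb P_0$. Under $\mathbb P_1$ it is normal with mean $\langle v_t,\hat z_{t-1}\rangle$ and variance in $[1,1+\Delta^2]$. Let $\mathrm{KL}$ be the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_1$, for the history stopped at the $m$-th special pull or at round $n$. The chain rule gives

$$2\,\mathrm{KL}\le m\Delta^4+\mathbb E_0\sum_tI_t\langle v_t,\hat z_{t-1}\rangle^2 .$$

Write $\langle v_t,\hat z_{t-1}\rangle=\|\hat z_{t-1}\|\chi_t/\sqrt{d'}$, where $\chi_t$ is 1-subGaussian given the past. Then

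$$I_t\chi_t^2\le2I_t\log K+(\chi_t^2-2\log K)^+,$$

and the last term has conditional mean at most $4/K$. Also $\|\hat z_t\|\le\Delta^2\|M_t\|$, and Doob's inequality gives $\mathbb E_0\max_t\|M_t\|^2\le4m$. Using $m\ge d'$ and $n/K\le m/10$, we obtain

$$2\,\mathrm{KL}\le m\Delta^4+\frac{4m\Delta^4}{d'}\Big(2m\log K+\frac{4n}K\Big)\le\frac{13}{400}.$$

By Pinsker's inequality, the two stopped laws are within total variation $1/10$. Hence $\mathbb P_1(Q<m)\ge0.8$.

**Step 3 (Regret throughout the horizon).** By Chebyshev's inequality, $d'\Delta^2/2\le\|z\|^2\le2d'\Delta^2$ with probability at least $0.9$. Fix a $z$ in this shell for which $Q<m$ with probability at least $0.7$. Since $n\ge d^3$, we have $\|\theta_*\|^2\le5d'\Delta^2\le1$ both for this $z$ and for $z=0$.

The variable $W=\langle z,v_t\rangle$ is symmetric, with $\mathbb EW^2\ge\Delta^2/2$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(W\ge\Delta/2)\ge1/24$. With probability at least $0.9$, the special arm therefore has mean at least $3\Delta/8$ in $n/48$ or more rounds.

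With probability at least $0.6$, the policy skips the special arm in at least $n/48-m\ge n/100$ of these rounds. Thus $R_n(\pi)\ge cn\Delta$, and $m\le20\rho n/K$ gives the claim. ∎

## IV. Supplementary discussions

### A. Why domination is rigid

Near a flat instance, domination forces two policies to choose the same actions on average. This constraint is polynomial in the reward distributions, so it extends beyond the class on which domination was assumed.

*Proof of Lemma II.2.* Let $\nu=(P_a)$ have mean zero and support in $[-B,B]$. Take $\phi$ with $|\langle\phi,a\rangle|\le1$ on $\mathcal A$, and define the family $\nu^{s,h}$ by

$$P_a^{s,h}=(1-s-h)\mathbf 1_0+sP_a+h\mathbf 1_{\langle\phi,a\rangle}.$$

Its means are $\langle h\phi,a\rangle$. Its centered noise $Y$ satisfies $|Y|\le2B$ and $\mathbb EY^2\le(s+h)B^2$.

For $|\lambda|\ge4B$, we have $\mathbb Ee^{\lambda Y}\le e^{2B|\lambda|}\le e^{\lambda^2/2}$. For $|\lambda|\le4B$, Taylor's theorem gives $\mathbb Ee^{\lambda Y}\le1+\frac12\lambda^2e^{8B^2}\mathbb EY^2$. Hence $\nu^{s,h}\in\mathcal E_B$ whenever $s+h\le B^{-2}e^{-8B^2}$.

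For small $s,h>0$, domination gives $\langle\phi,F(\nu^{s,h})\rangle\ge0$. Let $h\downarrow0$. The allowed vectors $\phi$ form a neighborhood of the origin, so $F(\nu^{s,0})=0$ for all small $s$.

The law of $H_N$ is a product in which the reward kernel appears $N$ times. Therefore $s\mapsto F(\nu^{s,0})$ is a polynomial on $[0,1]$. It vanishes on an interval, so it also vanishes at $s=1$. ∎

### B. Existence of designs

*Proof of Lemma II.3.* Work in the span of $\{\bar a:a\in S\}$. The Kiefer–Wolfowitz theorem [15, Thm. 21.1] gives a distribution $q^*$ with at most $D(D+1)/2\le D^2$ atoms such that $\Sigma=\sum_aq^*(a)\bar a\bar a^\top$ is invertible and $\bar a^\top\Sigma^{-1}\bar a\le D$ on $S$.

For $x=\sum_ay(a)\bar a$, set $\sigma[y](a)=q^*(a)\,\bar a^\top\Sigma^{-1}x$. Then $\sum_a\sigma[y](a)\bar a=x$. By convexity, $\sum_a\sigma[y](a)^2/q^*(a)=x^\top\Sigma^{-1}x\le D$. Cauchy–Schwarz gives $|\sigma[y]|\le Dq^*$. Finally, let $q$ be the average of $q^*$ and the uniform distribution on its support. ∎

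### C. Illustration with UCB

Algorithm 1 was built to satisfy both halves of (1). Under Gaussian noise, the right half also holds exactly for a textbook policy. The proof uses running minima of the indices, as in Weber's treatment of the Gittins index [21].

**Lemma IV.1.** *Consider a $K$-armed bandit with standard Gaussian noise. Let $\pi$ play the first unplayed arm if there is one, and otherwise maximize $\hat\mu_a+\eta/\sqrt{Q_a}$. Here $\hat\mu_a$ is the sample mean, $Q_a$ is the number of pulls, and $\eta\ge0$ is fixed. Then $R_N(\pi^b)\le bR_{N/b}(\pi)$ on every instance whenever $b$ divides $N$.*

*Proof.* Let $M=N/b$. Equality holds if $M\le K$, so assume $M>K$. Fix the noise sequence of each arm; ties have probability zero. After $i$ pulls, the index of arm $a$ is $\mu_a+\xi_{a,i}$, where $\xi$ does not depend on $\mu$.

A chosen arm is kept until its index drops below the best other index, so it is left only at a new minimum. Replacing $\xi_{a,i}$ by $\underline\xi_{a,i}=\min_{j\le i}\xi_{a,j}$ therefore does not change the actions. Greedy selection from nonincreasing sequences picks their largest terms. Hence the vector $Q(\mu)$ of pull counts after $M$ rounds maximizes

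$$\langle\mu,Q\rangle+\sum_a\sum_{1\le i<Q_a}\underline\xi_{a,i}$$

over positive integer vectors with sum $M$. Adding the optimality inequalities for $\mu$ and $\sqrt b\,\mu$ gives $\langle\mu,Q(\sqrt b\,\mu)\rangle\ge\langle\mu,Q(\mu)\rangle$.

Under $\pi^b$, each batch is spent on one arm. Multiplying all indices by $\sqrt b$ shows that the numbers of batches given to the arms have the law of $Q(\sqrt b\,\mu)$. Taking expectations completes the proof. ∎

## V. Conclusion

Whether batching can be guaranteed to hurt depends on the reward model. Under subGaussian noise alone, no policy has this property. A known reward range makes the two-sided law attainable at an additive price of order $dB$, and with Gaussian noise the law is free up to lower-order terms. In both cases, one policy serves all batch sizes and its loss is linear in $b-1$. With unknown contexts, the law costs a polynomial factor in the dimension.

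The results have three limitations. Theorem III.1 concerns exact inequalities and does not claim that the violations are large, whereas Theorem III.6 tolerates a multiplicative slack. Algorithm 1 establishes what is attainable; we have not optimized its constants or computation, and we have not tested it empirically. Finally, our contextual result is a lower bound only, and the exact price of the law in that setting remains open.
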